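# LACUNARITY OF COMPACTLY SUPPORTED MULTIFRACTAL MEASURES, WITH A MÜNTZ THRESHOLD FOR EXACT SCALING

Claude

*Autonomous unpublished manuscript*

Frigyesi and Hössjer (2001) proved that least squares estimators of generalized dimensions are consistent under exact scaling. We study how far a compactly supported multifractal measure must be from this hypothesis. Suppose that small balls of radius $h$ centred on the support have mass at least $h^D$. We show that the bias of the log–log slope, maximized over an interval of orders $q$ and over two multiplicatively independent bandwidth ratios, is not $O(h^N)$, where $N$ is explicit up to an absolute constant. With a single ratio the bias can vanish.

We then consider a set $Q$ of positive orders. In $\mathbb R^p$, $p\ge2$, with the supremum norm, some compactly supported multifractal measure scales exactly at all $q\in Q$, on a common range of small bandwidths, if and only if $\sum_{q\in Q}1/q<\infty$. If the series diverges, exact scaling of a compactly supported measure forces a constant spectrum, whose value cannot lie in $(0,1)$.

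*Keywords and Phrases:* Generalized dimensions; Exact scaling; Lacunarity; Least squares estimation; Zeros of entire functions; Müntz condition

## 1. INTRODUCTION

Throughout, $\mu$ is a Borel probability measure on $\mathbb R^p$ with **compact support**, and $X$ has distribution $\mu$. We write $B(x,h)$ for the closed ball in the supremum norm and put $\mu_h(x)=\mu(B(x,h))$. By compactness, $\mu_h$ is bounded away from zero on $\operatorname{supp}(\mu)$ for each $h>0$. In the notation of Frigyesi and Hössjer (2001), the Hentschel–Procaccia functional is

$$\Lambda_\mu(q;\Psi_h)=\begin{cases}(E\mu_h(X)^q)^{1/q},&q\ne0,\\ \exp(E\log\mu_h(X)),&q=0.\end{cases}$$

The Rényi functional $\Lambda_\mu(q;\Gamma_h)$ uses the grid cube of side $h$ containing $X$ in place of $B(X,h)$.

**DEFINITION 1** The generalized dimension of order $q$ is $d_\mu(q)=\lim_{h\to0}\log\Lambda_\mu(q;\Psi_h)/\log h$. We call $\mu$ *multifractal* if $d_\mu$ exists on $\mathbb R$ and is not constant.

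In practice, $d_\mu(q)$ is estimated by the slope of a line fitted to a log–log plot. The ideal situation is that the population plot is straight.

**DEFINITION 2** Let $Q\subset\mathbb R$, and let $H\subset(0,\infty)$ be a nonempty open interval. Then $\mu$ *scales exactly on* $Q\times H$ if there are numbers $a(q)$ and $s(q)$ with

$$\Lambda_\mu(q;\Psi_h)=a(q)h^{s(q)},\qquad q\in Q,\ h\in H.\tag{1}$$

Corollary 3 of Frigyesi and Hössjer (2001) gives strong consistency, for fixed bandwidths, at each order where (1) holds near $h=0$. Those authors point out that the hypothesis usually fails. Since their aim is the whole spectrum, it is natural to ask at how many orders it can hold for one multifractal measure, and how nearly it can hold on an interval of orders.

Departure from (1) is known as *lacunarity* (Mandelbrot, 1982). Its effect on estimates of the correlation dimension $d_\mu(1)$ was studied by Theiler (1988) and Serinko (1996). For self-similar measures, related corrections to scaling have been analysed at each fixed order; *cf.* Olsen (2013). We know of no earlier lower bound that deduces lacunarity from non-constancy of the spectrum, without self-similar or dynamical structure.

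Exact scaling at all orders is familiar for *ensemble averages* of random cascades, where it is tied to infinite divisibility (Novikov, 1994; Bacry and Muzy, 2003). Hamzehloo (2026) shows that exact power laws for all positive moments force analytic exponents, and characterizes the case of unit prefactors. Theorem 2 below belongs to this circle of ideas, and extends the classical fact that a bounded infinitely divisible law is degenerate. Our main results are Theorems 1 and 4.

Section 2 gives the lower bound. Section 3 treats the sets of orders at which exact scaling is possible, and Section 4 draws the consequences for estimation. All proofs are in Section 5.

## 2. A LOWER BOUND FOR THE LACUNARITY

For $r>1$, the bias of the slope between the bandwidths $h$ and $rh$ is

$$b_r(q,h)=\frac{\log\Lambda_\mu(q;\Psi_{rh})-\log\Lambda_\mu(q;\Psi_h)}{\log r}-d_\mu(q).$$

We will assume that, for some $D<\infty$,

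$$\mu_h(x)\ge h^D\quad\text{for all }x\in\operatorname{supp}(\mu)\text{ and all small }h.\tag{2}$$

This holds for every self-similar measure, and it implies $0\le d_\mu\le D$.

**THEOREM 1** (Polynomial lower bound.) *Let $\mu$ be multifractal and satisfy* (2). *Let $I$ be a compact interval of length $|I|>0$, and choose $L$ so that $I\subset[-L,L]$ and $\delta:=d_\mu(-L)-d_\mu(L)>0$. Let $r_1,r_2>1$ with $\log r_1/\log r_2$ irrational. Then*

$$\limsup_{h\to0}\ h^{-N}\max_{i=1,2}\ \sup_{q\in I}|b_{r_i}(q,h)|=\infty,\qquad N=C_0\frac{D^2L}{\delta}\log^2\frac{8DL}{\delta|I|},\tag{3}$$

*where $C_0$ is an absolute constant.*

The spectrum need not vary on $I$ itself. The proof counts complex zeros of $q\mapsto E\mu_h(X)^q$, in the spirit of Yang and Lee (1952). Multifractality makes their number in a fixed disc grow like $\log h^{-1}$, while a very small bias prevents such growth.

*Example 1* (One ratio is not enough.) Give the two halves of the middle-third Cantor set the weights $\rho$ and $1-\rho$ recursively, with $0<\rho<1/2$. For $h<1$,

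$$E\mu_{h/3}(X)^q=\big(\rho^{1+q}+(1-\rho)^{1+q}\big)E\mu_h(X)^q.$$

Thus $\mu$ is multifractal, and $b_3(q,h)=0$ for all $q$ and all $h<1/3$.

*Example 2* (Powers are attained.) Let $\mu$ have density $1/(2\sqrt x)$ on $[0,1]$, so that (2) holds with $D=2$. Rescaling $x$ by $h$ gives $E\mu_h(X)^q=c_qh^{(1+q)/2}+O(h^q)$, with $c_q>0$, locally uniformly in $q>1$. Take $L\ge4$ and $I=[L/2,L]$. Then $\sup_I|b_r|=O(h^{L/8})$. Since $d_\mu(-L)=1$, we have $\delta\ge3/8$, and (3) holds with $N=O(L)$. So a power of $h$ is the correct form of the bound, and in this family $N$ is optimal up to a constant factor.

## 3. EXACT SCALING AT MANY ORDERS

Condition (2) is not assumed in this section.

**THEOREM 2** (Rigidity.) *Suppose $\mu$ scales exactly on $Q\times H$, where $0\notin Q$ and $\sum_{q\in Q}1/|q|=\infty$. Then $s(q)$ equals a constant $s\ge0$, and the distribution of*

$$W=h^{-s}\mu_h(X)$$

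*is the same for all $h\in H$. If* (1) *holds instead for $\Lambda_\mu(q;\Gamma_h)$, then $s(q)\equiv0$.*

The constant is itself restricted.

**THEOREM 3** (A gap in the possible dimensions.) *Assume* (1) *for $\Lambda_\mu(q;\Psi_h)$, with $Q$ as in Theorem 2.*

(a) *If $\mu$ is carried by a set of zero one-dimensional Hausdorff measure, then $s=0$.*

(b) *If $H=(0,h_0)$, then either $\mu$ has finite support or $1\le s<p$. In particular, $\mu$ has finite support if $p=1$.*

Part (b) resembles the density theorem of Marstrand (1964), which Del Nin and Merlo (2025) extended to all norms in the plane. There, $h^{-s}\mu_h(x)$ converges at almost every point. Here it may oscillate at every point, and only its distribution is fixed.

*Example 3* (The value $s=1$ occurs.) Let $\mu$ be normalized arc length, in the supremum norm, on the octagon with vertices $(\pm1,\pm2)$ and $(\pm2,\pm1)$. Along any two adjacent edges one coordinate moves monotonically at unit speed. Hence $\mu_h(x)=h/6$ on the support for all small $h$.

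For positive orders, the Müntz condition in Theorem 2 cannot be weakened.

**THEOREM 4** (Construction.) *Let $Q\subset(0,\infty)$ be nonempty, with $\sum_{q\in Q}1/q<\infty$. Put $q_0=\min Q$, and let $0<\alpha<q_0/(1+q_0)$. There is a compactly supported multifractal measure on $\mathbb R^2$ such that*

$$\Lambda_\mu(q;\Psi_h)=a(q)\,h^{\alpha(1+q)/q},\qquad q\in Q,\ 0<h\le1.$$

On $Q$, this spectrum is strictly decreasing and minimum uniform in the sense of Beck (1990).

*Remark 1* The interval $H$ is common to all orders. If the range $(0,h_0)$ is allowed to depend on $q$, Theorem 2 still shows that a multifractal measure scales exactly at no more than countably many orders.

*Remark 2* We leave open whether Theorem 4 holds on the line, and whether a non-integer $s>1$ can occur in Theorem 3(b).

## 4. CONNECTIONS TO LEAST SQUARES ESTIMATION

Let $\{X_i\}$ be stationary and ergodic with marginal $\mu$. By Theorem 4 of Frigyesi and Hössjer (2001), their sample functional $\hat\Lambda(q;\Psi_h)$ converges almost surely to $\Lambda_\mu(q;\Psi_h)$. Let $\hat d(q)$ be the least squares slope of $\log\hat\Lambda$ against $\log h$ at finitely many fixed bandwidths.

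For the two bandwidths $h$ and $rh$, the limit of $\hat d(q)$ is $d_\mu(q)+b_r(q,h)$. So Theorem 1 bounds an error that remains as the sample size tends to infinity. Moreover, $\hat d(q)$ is consistent for every choice of bandwidths in $(0,h_0)$ precisely when $\mu$ scales exactly on $\{q\}\times(0,h_0)$. Theorems 2 and 4 therefore give:

**COROLLARY 1** *For $p\ge2$ and a nonempty $Q\subset(0,\infty)$, the following are equivalent.*

(i) *There are a compactly supported multifractal measure on $\mathbb R^p$ and an $h_0>0$ such that $\hat d(q)$ is strongly consistent for every $q\in Q$ and every fixed choice of bandwidths in $(0,h_0)$.*

(ii) $\sum_{q\in Q}1/q<\infty$.

For instance, (i) is true when $Q$ is the set of squares and false when it is the set of primes.

## 5. PROOFS

Put $h=e^{-t}$ and

$$\phi_t(z)=E\mu_h(X)^z,\qquad z\in\mathbb C.$$

This is the Laplace transform of a bounded random variable, so it is entire and of exponential type, with $\phi_t(0)=1$. Let $n_t(r)$ count its zeros in $|z|\le r$, with multiplicity. Under (2),

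$$|\phi_t(z)|\le e^{Dt|z|}\quad\text{for large }t.\tag{4}$$

Two lemmas prepare for Theorem 1.

**LEMMA 1** *In the setting of Theorem 1, put $R=8eDL/\delta$. For large $t$,*

$$n_t(r)\le eDtr\quad(r>0),\qquad n_t(R)\ge\frac{\delta^2Lt}{215D}.$$

*Proof* The first bound is Jensen's formula on the circle of radius $er$. If $z_j$ are the zeros of $\phi_t$, Hadamard's factorization gives $\phi_t(z)\phi_t(-z)=\prod_j(1-z^2/z_j^2)$. Taking $z=L$,

$$\delta Lt+o(t)\le\sum_j\log\Big(1+\frac{L^2}{|z_j|^2}\Big)=\int_0^\infty\frac{2L^2n_t(r)}{r(r^2+L^2)}\,dr.$$

The range $r>R$ contributes at most $2eDtL^2/R=\delta Lt/4$. For $r\le R$ we have $n_t(r)\le(eDtr\,n_t(R))^{1/2}$, so this range contributes at most $\pi(2eDLt\,n_t(R))^{1/2}$. The last quantity is thus eventually at least $\delta Lt/2$. Finally, $8e\pi^2<215$. ∎

**LEMMA 2** *If $G$ is entire, $I\subset[-R,R]$ and $n\ge1$, then*

$$\max_{|z|\le2R}|G|\le(17R/|I|)^n\max_I|G|+2^{-n}\max_{|z|=8R}|G|.$$

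*Proof* Interpolate $G$ at $n+1$ equally spaced points of $I$, including the endpoints. On $|z|\le2R$, the moduli of the Lagrange polynomials sum to at most $(3Rn/|I|)^n2^n/n!\le(6eR/|I|)^n$. Hermite's contour formula bounds the remainder by $\frac43(\frac37)^{n+1}\max_{|z|=8R}|G|$. ∎

*Proof of Theorem 1* Suppose the upper limit in (3) is finite. Put $\theta_i=\log r_i$ and $\ell_t(q)=\log\phi_t(q)+tq\,d_\mu(q)$. Then $\ell_{t+\theta_i}-\ell_t=O(e^{-Nt})$, uniformly on $I$. Hence $A(t,q)=\lim_n\ell_{t+n\theta_1}(q)$ exists, differs from $\ell_t(q)$ by $O(e^{-Nt})$, and has both periods $\theta_1,\theta_2$ in $t$.

The function $A(t,q)-tq\,d_\mu(q)$ is monotone in $t$, so $A(\cdot,q)$ has a point of continuity. Having a dense group of periods, it is constant. Thus

$$\phi_t(q)=\exp\big(A(q)-tq\,d_\mu(q)+O(e^{-Nt})\big)\quad\text{uniformly on }I.\tag{5}$$

Take $R$ from Lemma 1, noting that $R\ge L$ because $\delta\le D$. Let $k$ be the least positive integer with

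$$3^k\delta^2L/(215D)>2eDR.\tag{6}$$

We use the minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11). It says that if $f$ is entire, $f(0)=1$ and $0<\eta<1$, then

$$\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\zeta|=2e\varrho}|f(\zeta)|$$

on $|z|\le\varrho$, outside discs whose radii sum to at most $4\eta\varrho$. Apply this to $\phi_T$, for large $T$, with $\varrho=2R$ and $\eta=1/(32k)$. The diameters of the exceptional discs sum to at most $R/(2k)$. So each subinterval of $[R,2R]$ of length $R/k$ contains an $r$ for which

$$|\phi_T|\ge e^{-MT}\ \text{ on }|z|=r,\qquad M=4eDR\,(2+\log(48ek)).\tag{7}$$

Let $t,t'\in[T/2,3T/2]$ with $|t-t'|\le e^{-NT}$, and define

$$G_1=\phi_t\phi_{2T-t}-\phi_T^2,\qquad G_2=\phi_{t'}-\phi_t.$$

By (4) and (5), both functions are $O(e^{(2DR-N/2)T})$ on $I$ and at most $2e^{16DRT}$ in modulus on $|z|=8R$. Lemma 2, with $n=\lceil(4M+40DR)T\rceil$, gives

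$$|G_1|+|G_2|=O(e^{-(2M+4DR)T})\quad\text{on }|z|\le2R,\tag{8}$$

uniformly in $t,t'$, provided that

$$N\ge(8M+80DR)\log(17R/|I|)+4M+12DR.$$

To check this proviso, put $\Theta=8DL/(\delta|I|)$. Then $\Theta\ge4D/\delta\ge4$ and $R/|I|=e\Theta$, while (6) gives $k\le C\log\Theta$ with $C$ absolute. So the proviso holds if $C_0$ is a large enough absolute constant.

On the circle in (7), the bound for $G_1$ yields $|\phi_t\phi_{2T-t}|\ge\frac12e^{-2MT}$ for large $T$. Since $|\phi_{2T-t}|\le e^{3DRT}$ there,

$$|\phi_t|\ge\tfrac12e^{-(2M+3DR)T}>|G_2|.$$

Rouché's theorem gives $n_{t'}(r)=n_t(r)$. Crossing $[T/2,3T/2]$ in small steps, we obtain $n_{3T/2}(r)=n_{T/2}(r)$. Consequently, for all large $t$,

$$n_{3t}\big(R+(j-1)R/k\big)\le n_t\big(R+jR/k\big),\qquad j=1,\dots,k.$$

Chaining these inequalities gives $n_{3^kt}(R)\le n_t(2R)\le2eDRt$, which contradicts Lemma 1 and (6). ∎

*Proof of Theorem 2* All values of $t$ below satisfy $e^{-t}\in H$. The function $G=\phi_{t-\Delta}\phi_{t+\Delta}-\phi_t^2$ vanishes on $Q$, and $e^{-cz}G(\pm z)$ is bounded on $\operatorname{Re}z\ge0$ for some $c$. If $Q$ has a finite accumulation point, then $G\equiv0$. Otherwise the zeros violate the Blaschke condition in one of the two half-planes, and again $G\equiv0$.

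Fix $z_0$, and let $m(t)$ be the order of vanishing of $\phi_t$ at $z_0$. Then $m(t-\Delta)+m(t+\Delta)=2m(t)$. Dividing $[t,t']$ into $n$ equal parts shows that $m(t')-m(t)$ is divisible by every $n$, and so is zero. All the $\phi_t$ thus have the same zeros, and Hadamard's theorem gives $\phi_{t'}(z)=e^{bz}\phi_t(z)$ with $b$ real. Evaluation at $q\in Q$ gives $b=-(t'-t)s(q)$. Hence $s(q)$ is a constant $s$, and $e^{stz}\phi_t(z)=EW^z$ does not depend on $t$. This determines the law of $W$. Also $s\ge0$, since $\Lambda_\mu(q;\Psi_h)$ is nondecreasing in $h$.

The same argument gives a constant $s$ and an invariant law for the mass of the grid cube containing $X$. Taking $z=-1$, the number of cubes of positive mass equals $ch^{-s}$ on $H$. This number is an integer, so $s=0$. ∎

*Proof of Theorem 3* (a) The image of $\mu$ under any real Lipschitz function is singular. We use this twice, assuming $s>0$.

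First, $h\mapsto\mu_h(x)$ is the distribution function of $\|X-x\|$, so its derivative vanishes almost everywhere. For $x\in\operatorname{supp}(\mu)$, the derivative of $h^{-s}\mu_h(x)$ is therefore nonzero almost everywhere. If a function is differentiable on a set and maps that set onto a null set, its derivative vanishes almost everywhere on the set (Serrin and Varberg, 1969). Hence $\{h\in H:h^{-s}\mu_h(x)\in Z\}$ is null for every Borel null set $Z$. Fubini's theorem gives $P(W\in Z)=0$, so $W$ is absolutely continuous.

Second, choose $w>0$ in the support of $W$ and $h_1\in H$, and put $u=wh_1^s\le1$. The radius $r_u(x)=\min\{h\ge0:\mu_h(x)\ge u\}$ is 1-Lipschitz in $x$, and

$$P(r_u(X)\le h)=P(W\ge uh^{-s}),\qquad h\in H.$$

The left side has derivative zero almost everywhere, and the right side is locally absolutely continuous. Both are therefore constant. This contradicts the choice of $w$.

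(b) We have $0<w_-\le W\le w_+<\infty$. If $s=0$, then $\mu(\{X\})\ge w_-$ almost surely, and the support is finite.

If $0<s<1$, then $\mu_{2h}\ge w_-h^s$ throughout the support. The support is thus covered by $O(h^{-s})$ balls of radius $4h$, so it has zero length, contrary to (a).

If $s\ge p$, the upper bound on $W$ shows that $\mu$ has a bounded density $f$. The quantity $(2h)^{-p}\Lambda_\mu(1;\Psi_h)=ch^{s-p}$ is the mean of $\int f(x)f(x+v)\,dx$ over $\|v\|\le h$. This mean tends to $\int f^2$ as $h\to0$, so $s=p$ and $c=\int f^2$. But the mean is strictly smaller than $\int f^2$, since $\|f-f(\cdot+v)\|_2>0$ for $v\ne0$. ∎

We turn to Theorem 4. An infinite measure that is homogeneous of degree $\alpha$ scales exactly whenever its moments converge. Truncating it creates an error that involves only balls of small mass. Since $Q$ is sparse, this error can be cancelled at all $q\in Q$ by altering balls of larger mass.

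Fix $\beta$ with $\alpha/(1-\alpha)<\beta<q_0$, and put

$$F(\xi)=\xi_+^\alpha,\qquad f=F',\qquad g(\xi)=F(\xi+1)-F(\xi-1),\qquad J=[3,7/2].$$

On $(1,\infty)$, $g$ is analytic and $g'<0$. Choose a nondegenerate compact interval $V\subset(g(5/2),g(2))$, with midpoint $w_*$. Let $\mathcal X$ be the real Sobolev space $H_0^6(V)$. Its elements, extended by zero, are $C^5$. Let $\mathcal P$ be the real linear span of the functions $w^q$, $q\in Q$. For $P\in\mathcal P$, we regard $P'$ as the functional $v\mapsto\int P'v$ on $\mathcal X$.

The next lemma is a variant of classical estimates for Müntz polynomials (Schwartz, 1943; Luxemburg and Korevaar, 1971).

**LEMMA 3** *There are a sector $\Omega=\{0<|w|<w_*,\ |\arg w|<\theta\}$ and a constant $C$ such that*

$$\|P\|:=\sup_\Omega|w|^{-\beta}|P(w)|\le C\|P'\|_{\mathcal X^*},\qquad P\in\mathcal P.$$

*Proof* Choose $w_1\in(w_*,\max V)$. Put $\tau_0=\log(w_1/w_*)$ and $\theta=\min(1,\tau_0/4)$. Take $0<\kappa\le\tau_0/8$ with $w_1e^{\pm\kappa}$ interior to $V$, and a cofinite $Q'\subset Q$ with $\sum_{Q'}2/q\le\kappa/2$. Writing $\operatorname{sh}z=(\sinh z)/z$, define

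$$\Pi(z)=\prod_{q\in Q}(1-z/q)\prod_{q\in Q'}\operatorname{sh}(2z/q)\prod_{j\ge2}\operatorname{sh}(2^{-j}\kappa z).$$

This function has exponential type at most $\kappa$. Since $|(1-iy)\operatorname{sh}(2iy)|\le1$ for real $y$, it decays faster than every power on the imaginary axis. By the Paley–Wiener theorem, $\Pi(z)=\int\varphi(x)e^{zx}dx$ with $\varphi$ smooth and supported in $[-\kappa,\kappa]$.

Let $\gamma$ consist of the two rays $\beta+e^{\pm i\pi/4}[0,\infty)$, oriented upwards. On $\gamma$, each $\operatorname{sh}$ factor has modulus at least one, by its product expansion and $\operatorname{Re}\zeta^2\ge0$. Also $\log|1-\zeta/q|\ge-C\min(1,|\zeta|/q)$ there, and $\sum_q\min(1,|\zeta|/q)=o(|\zeta|)$. Hence $|\Pi(\zeta)|\ge ce^{-\kappa|\zeta|}$ on $\gamma$.

For $\operatorname{Re}\tau\ge\tau_0$ and $|\operatorname{Im}\tau|\le\theta$, put

$$Y_\tau(x)=\frac{1_{\{x\ge0\}}}{2\pi i}\int_\gamma\frac{e^{-(\tau+x)\zeta}}{\Pi(\zeta)}\,d\zeta,\qquad k_\tau=\varphi*Y_\tau.$$

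Then $|Y_\tau(x)|\le Ce^{-\beta(\operatorname{Re}\tau+x)}$, so every derivative of $k_\tau$ is $O(e^{-\beta\operatorname{Re}\tau})$. For $x>\kappa$ we get $k_\tau(x)=(2\pi i)^{-1}\int_\gamma e^{-(\tau+x)\zeta}d\zeta=0$. Thus $k_\tau$ is supported in $[-\kappa,\kappa]$. For $\operatorname{Re}z<\beta$,

$$\int k_\tau(x)e^{zx}dx=\frac{\Pi(z)}{2\pi i}\int_\gamma\frac{e^{-\tau\zeta}}{\Pi(\zeta)(\zeta-z)}\,d\zeta.$$

Continuation across $\gamma$ adds $e^{-\tau z}$ to the right side. At $z=q\in Q$ the transform therefore equals $e^{-\tau q}$. For $w=w_1e^{-\tau}\in\Omega$ it follows that

$$wP'(w)=\int_Vk_\tau(\log(y/w_1))P'(y)\,dy.$$

So $|P'(w)|\le C|w|^{\beta-1}\|P'\|_{\mathcal X^*}$, and integration from $0$ finishes the proof. ∎

From now on $\mathcal P$ carries the norm of Lemma 3. Cauchy's estimates give

$$|P^{(j)}(w)|\le C_j\|P\|w^{\beta-j},\qquad0<w\le g(5/2).\tag{9}$$

For $v\in\mathcal X$, define $u$ on $J$ by $u(\xi+1)=-v(g(\xi))g'(\xi)/f(\xi)$, and define $A:\mathcal X\to\mathcal P^*$ by

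$$(Av)(P)=-\int_Ju(\xi)\big[P'(g(\xi+1))f(\xi+1)+P'(g(\xi))g'(\xi)\big]d\xi.$$

The following lemma solves the linearized problem.

**LEMMA 4** *There is a bounded linear map $T:\mathcal P^*\to\mathcal X$ such that $v=T\ell$ satisfies*

$$\int P'v+(Av)(P)=\ell(P),\qquad P\in\mathcal P.$$

*Proof* Write the left side as $\langle\mathcal LP,v\rangle$. We claim that $\|P\|\le C\|\mathcal LP\|_{\mathcal X^*}$. Granting this, $\mathcal LP\mapsto\ell(P)$ is a bounded functional on a subspace of the Hilbert space $\mathcal X^*$. Extend it by continuity to the closure and by zero to the orthogonal complement. This defines $T\ell$.

If the claim fails, there are $P_n$ with $\|P_n\|=1$ and $\mathcal LP_n\to0$. By Montel's theorem we may assume that $P_n\to P$ locally uniformly on $\Omega$. The functionals $v\mapsto(Av)(P_n)$ converge in $\mathcal X^*$, since they involve only a compact subset of $\Omega$. Hence $P_n'$ is Cauchy in $\mathcal X^*$. By Lemma 3, $P_n$ is Cauchy in norm, so $\|P\|=1$.

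Put $\lambda=P'\circ g$ and $Z(\xi)=(\lambda(\xi)+\lambda(\xi+1))f(\xi)f(\xi+1)$. Let $v$ be smooth and supported in $(\min V,w_*)$. Substituting $w=g(\xi-1)$ in $\int P'v$, and using $g'(\xi)=f(\xi+1)-f(\xi-1)$, we obtain

$$0=\lim_n\langle\mathcal LP_n,v\rangle=\int_Ju(\xi)\,\frac{Z(\xi-1)-Z(\xi)}{f(\xi)}\,d\xi.$$

So $Z(\xi-1)=Z(\xi)$ on an interval and, by analyticity, for all large $\xi$. The bounds (9) pass to the limit, and give $Z=O(\xi^{\alpha-1})$ and $\lambda'=O(\xi^{-\alpha})$. The first forces $Z=0$, that is, $\lambda(\xi+1)=-\lambda(\xi)$. The second then forces $\lambda'=0$, and so $\lambda=0$. Thus $P$ is constant. Since $|P(w)|\le|w|^\beta$, we get $P=0$, a contradiction. ∎

*Proof of Theorem 4* Constants $c,C$ below do not depend on the small parameter $\varepsilon$ or on the truncation point $K$.

*Step 1: A homogeneous measure.* Let $\rho$ be the measure $dF(x)$ on the positive $x$-axis. Let $\sigma$ have density $21\alpha x^{\alpha-2}$ on the cone

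$$S=\{(x,y):y>0,\ 3y\le x\le7y/2\}.$$

The $x$-marginal of $\sigma$ is also $dF$. Put $\nu=\rho+\varepsilon\sigma$. For a measure $m$, write

$$\mathcal F(m;h,P)=h^{-\alpha}\int P\big(h^{-\alpha}m(B(z,h))\big)\,dm(z),$$

and call $h^{-\alpha}m(B(z,h))$ the *level* of the point $z=(x,y)$. Under $\nu$, the level is at most $C\min(1,(h/x)^{1-\alpha})$. Since $(1-\alpha)q_0>\alpha$, $\mathcal F(\nu;h,P)$ is finite for $P\in\mathcal P$. By homogeneity it does not depend on $h$. We will construct a finite, compactly supported $m$ with

$$\mathcal F(m;h,P)=\mathcal F(\nu;1,P),\qquad0<h\le1,\ P\in\mathcal P.\tag{10}$$

*Step 2: Perturbations.* Let $G(\xi)=\sigma(x\le\xi,\ y\le1)$. The level of the axis point $(h\xi,0)$ is

$$g_\varepsilon(\xi)=g(\xi)+\varepsilon\big(G(\xi+1)-G(\xi-1)\big),$$

which is smooth on $J-1$ and on $J+1$. For small $\varepsilon$, $g_\varepsilon$ has negative derivative on $J-1$, and $V$ is interior to $g_\varepsilon(J-1)$. Put $\Phi_\varepsilon=F\circ g_\varepsilon^{-1}$ on the latter interval. For small $v\in\mathcal X$, define $u=U_\varepsilon(v)$ on $J$ by

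$$(\Phi_\varepsilon+v)\big(g_\varepsilon(\xi)+u(\xi+1)\big)=F(\xi),\qquad\xi\in J-1.\tag{11}$$

This is possible because $(\Phi_\varepsilon+v)'\le-c$. The function $u$ vanishes near the endpoints of $J$, and we extend it by zero.

Implicit differentiation of (11) bounds all derivatives of order at most two in $\xi$ and at most three in $(\varepsilon,v)$, since at most five derivatives of $v$ occur. Hence $(\varepsilon,v)\mapsto U_\varepsilon(v)\in C^2(J)$ has bounded first and second derivatives near $(0,0)$. Moreover $U_\varepsilon(0)=0$, and $DU_0(0)$ is the linear map $v\mapsto u$ used to define $A$.

For a Banach space $\mathcal Y$, let $\operatorname{Lip}(\mathcal Y)$ consist of the bounded maps $(0,2]\to\mathcal Y$ that are Lipschitz in $\log h$. Its norm is the maximum of the supremum and the Lipschitz constant. If a map $\Xi$ has first and second derivatives bounded by $c_1$ and $c_2$ on the ball of radius $\eta$, then

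$$\|\Xi\circ v-\Xi\circ\tilde v\|_{\rm Lip}\le(c_1+c_2\eta)\|v-\tilde v\|_{\rm Lip}\quad\text{whenever }\|v\|_{\rm Lip},\|\tilde v\|_{\rm Lip}\le\eta.\tag{12}$$

This follows by integrating $D\Xi$ along the segment from $\tilde v(h)$ to $v(h)$.

Now let $v\in\operatorname{Lip}(\mathcal X)$ be small, with $v(2)=0$, and put $v(h)=0$ for $h>2$. For $y>0$, define

$$u_y=U_\varepsilon(v(y)),\qquad\psi(x,y)=y^\alpha u_y(x/y).$$

The function $\partial_x\psi=y^{\alpha-1}u_y'(x/y)$ is locally Lipschitz and vanishes outside $S\cap\{y\le2\}$. Write $\partial_y\partial_x\psi\,dx\,dy=\varepsilon\omega_v\,d\sigma$. Since $x$ and $y$ are comparable on $S$, (12) gives

$$\|\omega_v-\omega_{\tilde v}\|_\infty\le C\varepsilon^{-1}\|v-\tilde v\|_{\rm Lip},\qquad\omega_0=0.\tag{13}$$

We restrict $v$ to the complete metric space

$$\mathcal Z=\{v\in\operatorname{Lip}(\mathcal X):v(2)=0,\ \|v\|_{\rm Lip}\le c\varepsilon\},$$

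with $c$ so small that $|\omega_v|\le1/2$. Then $\nu^v=\rho+\varepsilon(1+\omega_v)\sigma$ is a positive measure. The signed measure $\nu^v-\nu$ has zero $x$-marginal, and it gives mass $h^\alpha u_h(\xi)$ to $\{x\le h\xi,\ y\le h\}$.

*Step 3: The effect of a perturbation.* Fix $h\le2$, and write $\xi=x/h$ and $u=u_h$. There are three kinds of points.

An axis point has level $g_\varepsilon(\xi)+u(\xi+1)-u(\xi-1)$, so its level changes only for $\xi\in J\pm1$. On $J-1$, use the level as integration variable. By (11), the contribution of these points to $\mathcal F$ changes by exactly $-\int Pv(h)'=\int P'v(h)$.

Next let $(x,y)\in S$ with $y\le h$. If $(x',y')$ lies in $S$ or on the positive axis, and $|x'-x|\le h$, then

$$y-h\le0\le y'\le(7y/2+h)/3\le y+h.$$

The ball about $(x,y)$ therefore contains all the mass of its vertical strip. The level is $(1+\varepsilon)g(\xi)$, regardless of $v$. Only the weight of these points changes, by $h^\alpha u'(\xi)d\xi$.

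Finally, let $\mathcal B(v)(h)(P)$ denote the change in the contribution of the points with $y>h$. Altogether,

$$\mathcal F(\nu^v;h,P)-\mathcal F(\nu;h,P)=\int P'v(h)+\mathcal A_\varepsilon(v(h))(P)+\mathcal B(v)(h)(P),\tag{14}$$

where, for $v_0\in\mathcal X$ and $u=U_\varepsilon(v_0)$,

$$\mathcal A_\varepsilon(v_0)(P)=\int_{J+1}\big[P(g_\varepsilon(\xi)-u(\xi-1))-P(g_\varepsilon(\xi))\big]dF(\xi)+\int_JP\big((1+\varepsilon)g(\xi)\big)u'(\xi)\,d\xi.$$

The arguments of $P$ here lie in a fixed compact subset of $(0,g(5/2))$. By (9), the map $(\varepsilon,v_0)\mapsto\mathcal A_\varepsilon(v_0)\in\mathcal P^*$ has bounded first and second derivatives near $(0,0)$. Integration by parts shows that $D\mathcal A_0(0)=A$. By (12), the map

$$v\mapsto\mathcal A_\varepsilon\circ v-Av$$

from $\mathcal Z$ to $\operatorname{Lip}(\mathcal P^*)$ therefore has Lipschitz constant at most $C\varepsilon$. It vanishes at $v=0$.

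*Step 4: Points with $y>h$.* We prove that

$$\|\mathcal B(v)-\mathcal B(\tilde v)\|_{\rm Lip}\le C\varepsilon^\beta\|v-\tilde v\|_{\rm Lip}.\tag{15}$$

The ball about such a point $z$ misses the axis, and the density of $\sigma$ on $B(z,h)\cap S$ is comparable to $x^{\alpha-2}$. Since $z+S\subset S$, this intersection has area at least $h^2/42$. For a bounded function $\omega$, put $n_\omega=h^{-\alpha}\int_{B(z,h)}\omega\,d\sigma$. Then, for almost every $h<y$,

$$|n_\omega|+|h\partial_hn_\omega|\le C\|\omega\|_\infty(h/x)^{2-\alpha},\qquad n_{1+\omega}\ge c(h/x)^{2-\alpha}\ \text{ if }|\omega|\le\tfrac12.$$

Let $\omega$ run along the segment from $\omega_{\tilde v}$ to $\omega_v$, and put $\Delta=\omega_v-\omega_{\tilde v}$. The derivative along this segment of the contribution to $\mathcal F$ is

$$\varepsilon h^{-\alpha}\int_{y>h}\big[P(\varepsilon n_{1+\omega})\Delta+\varepsilon P'(\varepsilon n_{1+\omega})\,n_\Delta(1+\omega)\big]d\sigma.\tag{16}$$

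For small $\varepsilon$, (9) applies. It bounds both the bracket and its derivative in $\log h$ by $C\|P\|\|\Delta\|_\infty\varepsilon^\beta(h/x)^{(2-\alpha)\beta}$. Since $(2-\alpha)\beta>\alpha$,

$$h^{-\alpha}\int_{y>h}(h/x)^{(2-\alpha)\beta}d\sigma\le C.$$

The moving boundary contributes a term of the same order, because $h\,\partial_h\sigma(y\le h)=Ch^\alpha$. So (16) has norm at most $C\varepsilon^{1+\beta}\|\Delta\|_\infty$ in $\operatorname{Lip}(\mathcal P^*)$. Together with (13), this proves (15). Note that $\mathcal B(0)=0$.

*Step 5: Truncation.* For $K\ge20$, let $m^v$ be the restriction of $\nu^v$ to $\{x\le K\}$, and put

$$\mathcal E(h)(P)=\mathcal F(m^v;h,P)-\mathcal F(\nu^v;h,P),\qquad h\le2.$$

Only points with $x>K-2$ contribute. Their balls miss the perturbation, so $\mathcal E$ does not depend on $v$. None of these balls meets both the axis and $S$.

Before and after truncation, the levels of these points are at most $C(h/x)^{1-\alpha}$, and the logarithms of the levels have bounded derivatives in $\log h$. This follows as in Step 4. For the truncated cone one uses that a ball centred in the triangle $S\cap\{x\le K\}$ meets it in area at least $ch^2$, by convexity. For large $K$, (9) now gives

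$$\|\mathcal E\|_{\rm Lip}\le C\sup_{h\le2}h^{-\alpha}\int_{K-2}^\infty(h/x)^{(1-\alpha)\beta}dF(x)\le CK^{\alpha-(1-\alpha)\beta},$$

which tends to zero as $K\to\infty$.

*Step 6: A fixed point.* Let $\chi(h)=\min(1,2-h)$, and consider on $\mathcal Z$ the map

$$v\longmapsto-\chi\,T\big[\mathcal A_\varepsilon\circ v-Av+\mathcal B(v)+\mathcal E\big].$$

Its values vanish at $h=2$, and its Lipschitz constant is at most $C(\varepsilon+\varepsilon^\beta)$. Fix $\varepsilon$ so that this is at most $1/2$. Then fix $K$ so that the image of $0$ has norm at most half the radius of $\mathcal Z$. The map is a contraction of $\mathcal Z$ into itself, and has a fixed point $v$. For $h\le1$, Lemma 4 gives

$$\int P'v(h)+\mathcal A_\varepsilon(v(h))(P)+\mathcal B(v)(h)(P)+\mathcal E(h)(P)=0.$$

By (14), $m=m^v$ satisfies (10). Taking $P(w)=w^q$,

$$\int m(B(z,h))^q\,dm(z)=c_qh^{\alpha(1+q)},\qquad q\in Q,\ 0<h\le1,$$

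with $0<c_q<\infty$. Normalizing $m$ to a probability measure $\mu$ changes only the constants $c_q$.

It remains to see that the whole spectrum exists. Up to constant factors, which may now depend on $\varepsilon$ and $K$, $\mu_h(z)$ equals $h^\alpha$ at points of the support with $x\le10h$. At the other points it equals $hx^{\alpha-1}$ on the axis and $h^2x^{\alpha-2}$ on $S$. Integration gives

$$q\,d_\mu(q)=\min\{\alpha(1+q),\,q,\,2q\}\quad(q\ne0),\qquad d_\mu(0)=1+\mu(S).$$

Hence $\mu$ is multifractal. ∎
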